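# THE SIEVE METHOD VERSUS QUADRATIC ESTIMATES OF THE SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

We ask whether the Chow–Grenander estimate of the spectral density $f$ of a stationary Gaussian process improves on quadratic estimates. The loss is the integrated squared error in $\log f$, and $f$ ranges over the class $\int f\le V$, $\int((1/f)')^2\le L$, with no pointwise bound imposed. With the first derivative penalty, suitably weighted, the estimate attains the minimax rate $n^{-2/3}$ for all $V,L>0$. The best quadratic estimate attains this rate if $V^2L\le(2\pi)^3$, and has the rate $n^{-2/5}$ otherwise.

*Key words and phrases.* Spectral density estimation, method of sieves, quadratic estimate, minimax rate, long memory.

## 1. Introduction.

Let $x=(x_1,\dots,x_n)$ be observed from a real, centered, stationary Gaussian process with covariances $r_t=\int e^{it\lambda}f(\lambda)\,d\lambda$. Integrals in $\lambda$ without limits are over $(-\pi,\pi)$, and functions of $\lambda$ are extended periodically. Write
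$$I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^n x_te^{-it\lambda}\Big|^2$$
for the periodogram. Smoothed periodograms, tapered or not, and multitaper estimates are all *quadratic*:
$$f^*(\lambda)=x^TA(\lambda)x, \tag{1.1}$$
where $A(\lambda)$ is a nonrandom symmetric matrix. We allow any measurable dependence of $A$ on $\lambda$.

Chow and Grenander (1985) proposed to leave this class, in order to make better use of the Gaussian likelihood. With the first derivative penalty their estimate is $\hat f=1/\hat g$, where $\hat g$ maximizes
$$\int(\log g-I_ng)\,d\lambda-\varepsilon\int (g')^2\,d\lambda,\qquad g\ge0. \tag{1.2}$$
They proved consistency for positive $f$ with $\sum|tr_t|<\infty$. Whether anything is gained over (1.1) does not seem to have been examined.

The natural place to make the comparison is their own sieve, with a bound on the variance. For $V,L>0$ let $\mathcal F(V,L)$ consist of the even densities $f=1/g$ such that $g\ge0$ is absolutely continuous and
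$$\int f\,d\lambda\le V,\qquad \int (g')^2\,d\lambda\le L. \tag{1.3}$$
The function $g$ may vanish, so $f$ may have poles, whose number and positions are unknown. We use the risk
$$R(f^*,f)=E\int\log^2(f^*/f)\,d\lambda,$$
with $\log^2y=\infty$ for $y\le0$. We shall see that $\hat f$ is minimax in rate on every $\mathcal F(V,L)$. Quadratic estimates keep up with it exactly when $V^2L\le(2\pi)^3$, and this constant is also the point at which poles enter the class.

The following heuristic, which is not used in the proofs, explains the gain. The linearized Euler equation of (1.2) describes a kernel estimate with bandwidth $\sqrt{2\varepsilon}/f(\lambda)$; compare Silverman (1984). All windows thus carry the same spectral mass, and their number depends on $f$ only through $r_0$.

Rates of convergence are well understood for bounded smooth spectra; see Bentkus (1985) and Kooperberg, Stone and Truong (1995), and Neumann (1996) for inhomogeneous smoothness. Comte (2001) admits unbounded spectra under $L^2$ loss, but a density in $\mathcal F(V,L)$ with a pole is never square integrable. Long memory theory, as in Rousseau, Chopin and Liseo (2012), prescribes the form and position of the pole. Closest in spirit is Dahlhaus (1990), who compared tapers and local and global bandwidths over classes with increasingly strong peaks. The gap that we find is a spectral counterpart of the gap between linear and nonlinear regression estimates of Nemirovskii, Polyak and Tsybakov (1985) and Donoho and Johnstone (1998). Our upper bound differs from these results in that it needs no bound on $f$, no mixing condition and no taper, and loses no logarithm.

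Two of our tools come from elsewhere: maximal functions for local bandwidths (see Goldenshluger and Lepski, 2014), and partitions into cells of equal mass (Birman and Solomyak, 1967).

## 2. Results.

Throughout, $f=1/g\in\mathcal F(V,L)$ and $\eta=\sqrt{2\varepsilon}>0$. The letters $c,C$ denote positive constants, which are absolute except in Sections 8 and 9.

For $x\ne0$ the maximizer $\hat g$ of (1.2) is unique, positive and even, and $\hat g'(\pm\pi)=0$. It is a periodic $C^2$ solution of
$$\eta^2\hat g''=I_n-1/\hat g. \tag{2.1}$$
This is the case $p=1$ of Proposition 2.4 of Chow and Grenander (1985). It does not depend on their assumptions on $f$: the functional is strictly concave and coercive, and does not decrease when $g$ is replaced by $\max(g,1/\max I_n)$.

In place of bounds on $f$ we use the maximal functions
$$M(\lambda)=\sup_{t\ne0}\frac{|g(\lambda+t)-g(\lambda)|}{|t|},\qquad N(\lambda)=\sup_{t>0}\frac1{2t}\int_{\lambda-t}^{\lambda+t}f .$$
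Call $\lambda$ *regular* if $g(\lambda)>0$ and $M(\lambda),N(\lambda)<\infty$. Almost every point is regular. At such a point $f\le N$, and we put $\rho=g/(4M)$, which is infinite only if $f$ is constant. Then
$$|g(\lambda+t)/g(\lambda)-1|\le |t|/(4\rho),\qquad \int_{|t|>r}f(\lambda+t)\,t^{-2}dt\le CN/r\quad(r>0), \tag{2.2}$$
the second inequality by dyadic decomposition. Let $\chi(t)=\min(t,t^{1/4})$. This function is concave and subadditive.

**LEMMA 2.1.** *We have $\int M^2\,d\lambda\le CL$ and, for $y>0$,*
$$\int\big[\chi(yMN)+\chi((yMN)^2)\big]\,d\lambda\le C(V^2Ly^2)^{1/3}.$$

Indeed, the Hardy–Littlewood theorem gives the first bound and also $|\{N>t\}|\le CV/t$. Hence $|\{MN>t\}|\le C(L/z^2+Vz/t)$ for every $z>0$. The choice $z^3=Lt/V$ makes this $C(V^2L/t^2)^{1/3}$. It remains to note that $\chi(t)$ and $\chi(t^2)$ are at most $\min(t,\sqrt t)$, whose derivative is integrable against $t^{-2/3}$ on $(0,\infty)$.

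**LEMMA 2.2.** *Let $Q$ be a nonnegative quadratic form in a centered Gaussian vector, with $EQ>0$.*

(i) *If $s>0$ and $P(Q\le s)\le13/16$, then $E\log_+^2(s/Q)\le CP(Q\le s)$.*

(ii) $E\log^2(Q/EQ)\le C$.

We use Theorem 1 of Latała (1999): if $\mu$ is a log-concave probability measure and $K$ is convex and symmetric with $\mu(K)\le b<1$, then $\mu(tK)\le C_bt\mu(K)$ for $0\le t\le1$. It gives $P(Q\le ts)\le C\sqrt t\,P(Q\le s)$, and (i) follows by integration. Since $EQ^2\le3(EQ)^2$, the Paley–Zygmund inequality allows $s=EQ/4$ in (i). Together with $\log_+^2y\le y$ this gives (ii).

The next lemma controls local averages of the periodogram. Leakage from distant peaks enters only through $MN/n$.

**LEMMA 2.3.** *Let $\lambda$ be regular and $h>0$. Let $0\le\varphi(t)\le3h^{-1}e^{-|t|/h}$, with $\varphi(t)=0$ for $|t|>\rho$. Put*
$$T=g(\lambda)\int_{\mathbb R}\varphi(t)I_n(\lambda+t)\,dt,\qquad \sigma_1=\frac1{nh}+\frac1n,\qquad \sigma_2=(hMf)^2+\frac{MN}n,$$
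*where $M,N,f$ are evaluated at $\lambda$. Then*

(i) $E\min\{1,(T-\int_{\mathbb R}\varphi)^2\}\le C(\sigma_1+\sigma_2)$;

(ii) $P(T>t)\le C(\sigma_1/t^2+\sigma_2/t)$ *for $t\ge48$.*

Now introduce
$$S(\lambda)=\eta^2M^2+\frac f{n\eta}+\frac{MN}n+\frac1n,\qquad B=\eta^2L+\frac V{n\eta}+\frac1n .$$
Since $(V^2L/n^2)^{1/3}=\{\eta^2L\,(V/n\eta)^2\}^{1/3}\le B$, Lemma 2.1 shows that
$$\int\chi(S)\,d\lambda\le CB. \tag{2.3}$$
The two directions of error need different arguments. Overestimation is treated pointwise, and underestimation by an energy inequality.

**PROPOSITION 2.4.** *At every regular point, $E\log_+^2(\hat f/f)\le C\chi(S)$.*

**PROPOSITION 2.5.** $E\int\log_+^2(f/\hat f)\,d\lambda\le CB$.

Adding these bounds and using (2.3), we obtain

**THEOREM 2.6.** *There is an absolute constant $C$ such that, for all $V,L,\varepsilon>0$, $n\ge1$ and $f\in\mathcal F(V,L)$,*
$$R(\hat f,f)\le C\Big(\varepsilon L+\frac V{n\sqrt\varepsilon}+\frac1n\Big).$$

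In particular $\varepsilon=n^{-2/3}$ gives the rate $n^{-2/3}$ without knowledge of $V$ or $L$. This rate cannot be improved.

**THEOREM 2.7.** *Let $\varepsilon=(V/nL)^{2/3}$. For $n\ge n_0(V,L)$,*
$$c\Big(\frac{V^2L}{n^2}\Big)^{1/3}\le\inf_{f^*}\sup_{\mathcal F(V,L)}R(f^*,f)\le\sup_{\mathcal F(V,L)}R(\hat f,f)\le C\Big(\frac{V^2L}{n^2}\Big)^{1/3},$$
*where the infimum is over all estimates.*

What quadratic estimates can do depends on where the class permits high peaks. Let $d(\lambda)$ be the distance from $\lambda$ to $\pi\mathbb Z$.

**PROPOSITION 2.8.** (i) *$\mathcal F(V,L)$ contains an unbounded density if and only if $V^2L\ge(2\pi)^3$.*

(ii) *If $V^2L\le(2\pi)^3$, every $f\in\mathcal F(V,L)$ satisfies $f(\lambda)\le CVd(\lambda)^{-2/3}$.*

Up to the critical value, then, the class has an integrable envelope, from which a window can be chosen in advance. Beyond it, a narrow band of rapidly varying peaks can be placed anywhere in an interval of frequencies.

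**THEOREM 2.9.** *Fix $V,L>0$. As $n\to\infty$,*
$$\inf_{f^*\text{ of the form }(1.1)}\ \sup_{\mathcal F(V,L)}R(f^*,f)\asymp\begin{cases}n^{-2/3},&V^2L\le(2\pi)^3,\\ n^{-2/5},&V^2L>(2\pi)^3.\end{cases}$$
*In the second case the lower bound holds even for the bounded risk*
$$R_0(f^*,f)=E\int\min\{1,(f^*/f-1)^2\}\,d\lambda\le3R(f^*,f).$$

The last statement shows that negative values of $f^*$ are not the cause of the gap. Nor does it help to take logarithms before smoothing. Let $\lambda_k=2\pi k/n$ and consider
$$\log f^*(\lambda)=w(\lambda)+\sum_{0\le k\le n/2}w_k(\lambda)\log I_n(\lambda_k) \tag{2.4}$$
with nonrandom measurable $w,w_k$. This includes the estimate of Wahba (1980) with any nonrandom smoothing parameter.

**THEOREM 2.10.** *If $V^2L>(2\pi)^3$, there are $c(V,L)>0$ and $n_0(V,L)$ such that, for $n\ge n_0$, every estimate (2.4) has $\sup_{\mathcal F(V,L)}R(f^*,f)\ge c(V,L)\,n^{-2/5}$.*

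**REMARK.** The lower bounds concern the maximal risk, and the least favorable densities depend on $n$. Windows chosen from the data are not of the form (1.1) or (2.4). We do not treat higher derivative penalties, or the version of (1.2) in which the penalty is replaced by a constraint.

## 3. Proof of Lemma 2.3.

Recall that for any stationary process with spectral density $f$,
$$EI_n(\lambda)=\int_{\mathbb R}k_n(t)f(\lambda+t)\,dt,\qquad k_n(t)=\frac{2\sin^2(nt/2)}{\pi nt^2}. \tag{3.1}$$
Here $k_n$ is a probability density, $k_n(t)\le1/(nt^2)$, and $\int_0^sk_n\ge c\min(1,ns)$.

Put $\gamma=g(\lambda)$. Represent the process as white noise passed through the filter with transfer function $\sqrt f$. Passing the same noise through the constant filter $\gamma^{-1/2}$ gives a decomposition $x=y+z$. The process $y$ is white with density $1/\gamma$, and $z$ has density $(\sqrt f-\gamma^{-1/2})^2$. Let $X$ and $Y$ be the values of the form $T$ at $y$ and $z$. Since $\sqrt T$ is a seminorm of the data,
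$$|T-X|\le2\sqrt{XY}+Y,\qquad T\le2X+2Y. \tag{3.2}$$

We have $EX=\int_{\mathbb R}\varphi\le6$. Let $\Phi$ be the periodization of $\varphi(\cdot-\lambda)$, so that $\sup\Phi\le C(1+1/h)$. The variance formula for Gaussian quadratic forms and Parseval's identity give
$$\operatorname{Var}X\le\frac{4\pi}n\int\Phi^2\le C\sigma_1 .$$

Next let $|t|\le\rho$. By (3.1), $\gamma$ times the mean of the periodogram of $z$ at $\lambda+t$ is
$$\int_{\mathbb R}k_n(t-\tau)\big(\sqrt{\gamma f(\lambda+\tau)}-1\big)^2d\tau .$$
For $|\tau|\le2\rho$ the square is at most $\tau^2/(4\rho^2)\le\{t^2+(t-\tau)^2\}/(2\rho^2)$, by (2.2). This range contributes at most $t^2/\rho^2+C/(n\rho)$. For $|\tau|>2\rho$ we have $|t-\tau|\ge|\tau|/2$, and the square is at most $\gamma f(\lambda+\tau)+1$. By (2.2) this range contributes at most $C(\gamma N+1)/(n\rho)$. Since $\gamma N\ge1$ and $\gamma/\rho=4M$, integration against $\varphi$ yields
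$$EY\le C(h^2/\rho^2+MN/n)\le C\sigma_2 .$$

Considering $X\le7$ and $X>7$ separately in (3.2), we get $\min\{1,(T-X)^2\}\le CY+(X-EX)^2$. This proves (i). If $T>t\ge48$, then $X-EX>t/8$ or $Y>t/4$. The inequalities of Chebyshev and Markov now give (ii).

## 4. Proof of Proposition 2.4.

Fix a regular $\lambda$ and put $\gamma=g(\lambda)$, $b=\eta M(\lambda)$. For $A\ge1$ let $s=A/\gamma$ and $\kappa=s/\eta$. By (2.1),
$$-\eta^2\hat g''+s^2\hat g=1/\hat g+s^2\hat g-I_n\ge2s-I_n. \tag{4.1}$$
We test this inequality with
$$\varphi(t)=\frac{\kappa\sinh\kappa(\rho-|t|)}{2\cosh\kappa\rho}\quad(|t|\le\rho),\qquad\varphi(t)=0\quad(|t|>\rho).$$
If $\rho=\infty$, take $\varphi(t)=\frac\kappa2e^{-\kappa|t|}$. In all cases $0\le\varphi(t)\le\frac\kappa2e^{-\kappa|t|}$, so Lemma 2.3 applies with $h=1/\kappa=\eta\gamma/A$. Also $\int\varphi=1-\operatorname{sech}(A/4b)$. Two integrations by parts give
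$$\int_{\mathbb R}\varphi(t)(-\hat g''+\kappa^2\hat g)(\lambda+t)\,dt=\kappa^2\hat g(\lambda)-\kappa^2\,\frac{\hat g(\lambda+\rho)+\hat g(\lambda-\rho)}{2\cosh\kappa\rho}\le\kappa^2\hat g(\lambda).$$
Hence, with $T$ as in Lemma 2.3, (4.1) implies
$$A\hat g(\lambda)/\gamma\ge2\int\varphi-T/A. \tag{4.2}$$

First take $A=1$. Then $\sigma_1+\sigma_2=S$, and (4.2) gives $1-\hat g(\lambda)/\gamma\le4b+(T-\int\varphi)$. The left side is at most 1, so by Lemma 2.3(i),
$$E(1-\hat g(\lambda)/\gamma)_+^2\le C\min(1,S). \tag{4.3}$$

Next take $A\ge\max(144,8b)$. Then $2\int\varphi\ge2(1-\operatorname{sech}2)>4/3$. By (4.2), the event $\hat f(\lambda)>Af(\lambda)$ forces $T>A/3$. Now $\sigma_1\le AS$ and $\sigma_2\le S$, so Lemma 2.3(ii) gives
$$P(\hat f(\lambda)>Af(\lambda))\le\min(1,CS/A). \tag{4.4}$$
If $144\le A<8b$, then $S/A\ge b^2/A>1$, and (4.4) holds trivially. Therefore
$$E\log_+^2(\hat f/f)\le CE(1-\hat g/\gamma)_+^2+\int_{144}^\infty P(\hat f>Af)\frac{2\log A}A\,dA\le C\chi(S),$$
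where we used (4.3), (4.4) and $\min(1,y)\le\chi(y)$.

## 5. Proof of Proposition 2.5.

Put $u=(\hat g-g)_+$, so that $\log_+(f/\hat f)=\log(1+uf)$. Divide $[-\pi,\pi]$ into $K=\lceil r_0/\eta\rceil$ intervals $J$, each with $\int_Jf=a=r_0/K\le\eta$. Multiply (2.1) by $u$ and integrate. Since $\hat g'u'=(u')^2+g'u'\ge\frac12(u')^2-\frac12(g')^2$, we obtain
$$\sum_J\Psi_J\le\frac{\eta^2L}2,\qquad\Psi_J=\int_Ju\Big(I_n-\frac1{g+u}\Big)+\frac{\eta^2}2\int_J(u')^2. \tag{5.1}$$

Let $l=l_J$ be the length of $J$. Choose a regular $\lambda_J\in J$ at which $\min(1,S)$ does not exceed its average over $J$, and put $s_J=S(\lambda_J)+1/(nl)$. By (2.3) and $K\le V/\eta+1$,
$$\sum_J\{l_J\min(1,s_J)+1/n\}\le CB. \tag{5.2}$$
We shall find random variables $Z_J$ such that
$$\int_J\log^2(1+uf)\le2\Psi_J+Z_J,\qquad EZ_J\le C\{l\min(1,s_J)+1/n\}. \tag{5.3}$$
The proposition then follows by summation.

Fix $J=[\alpha,\beta]$ and put
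$$q=\frac al\max_Ju,\qquad D^2=\frac{a^2}l\int_J(u')^2,\qquad Q=\int_JI_n,\qquad\theta=\min(1,Q/a).$$
Then $(a/l)\min_Ju\ge q-D$ and $\eta^2\int_J(u')^2\ge lD^2$.

**(i) A bound valid for every cell.** Since $u/(g+u)\le1$,
$$\Psi_J/l\ge\theta(q-D)-1+D^2/2\ge\theta q-3/2 .$$
The function $\log^2(e+t)$ is concave on $[0,\infty)$ and at most $1+t$. By Jensen's inequality and $e+q\le(e+\theta q)/\theta$,
$$\frac1l\int_J\log^2(1+uf)\le\log^2(e+q)\le2+2\theta q+2\log^2\theta .$$
Consequently
$$\int_J\log^2(1+uf)\le2\Psi_J+l(5+2\log^2\theta). \tag{5.4}$$
By (3.1), $EQ\ge a\int_0^{l/2}k_n\ge ca\min(1,nl)$. Lemma 2.2(ii) then gives
$$lE\log^2\theta\le Cl\{1+\log_+^2(1/nl)\}\le C(l+1/n).$$
This proves (5.3) when $s_J\ge c_0$, where $c_0<1/25$ is an absolute constant fixed below.

**(ii) Cells with $s_J<c_0$.** Evaluate $M$, $\rho$ and $\gamma=g$ at $\lambda_J$. Within distance $\rho$ of $\lambda_J$ we have $\frac34\gamma\le g\le\frac54\gamma$. An interval of length $\rho$ with endpoint $\lambda_J$ thus has mass at least $1/(5M)>\eta$. Hence $J$ lies within distance $\rho$ of $\lambda_J$, and
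$$\tfrac34a\gamma\le l\le\tfrac54a\gamma,\qquad f\ge a/(2l)\ \text{ on }J. \tag{5.5}$$
Define
$$W(\lambda)=\frac1a\int_\alpha^\lambda(I_n-f),\qquad\delta^2=W(\beta)^2+\frac1l\int_JW^2 .$$
For $\lambda\in J$ apply Lemma 2.3(i) at $\lambda_J$, with $h=l$ and with $\varphi$ equal to $1/l$ on $[\alpha-\lambda_J,\lambda-\lambda_J]$ and zero elsewhere. By (5.5), $\sigma_1+\sigma_2\le Cs_J$ and
$$|W(\lambda)|\le\tfrac54\Big|T-\int\varphi\Big|+Ml/\gamma,\qquad Ml/\gamma\le\tfrac54\eta M.$$
Therefore $E\min(1,W(\lambda)^2)\le Cs_J$. Also $-1\le W\le1+W(\beta)$ on $J$, so $|W|\le2$ whenever $|W(\beta)|\le1$. It follows that
$$E\min(1,\delta^2)\le E\min(1,W(\beta)^2)+\frac4l\int_JE\min(1,W^2)\le Cs_J. \tag{5.6}$$
In particular $P(Q\le a/2)\le Cs_J$. Fix $c_0$ so small that this is at most $13/16$. Lemma 2.2(i) gives
$$E\log_+^2(1/2\theta)\le Cs_J. \tag{5.7}$$

Suppose now that $\delta\le1/8$. With $\psi(t)=t^2/(1+t)$ we have
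$$\Psi_J=\int_J\psi(uf)+\int_Ju(I_n-f)+\frac{\eta^2}2\int_J(u')^2 .$$
Let $v=\min_Juf$. By (5.5), $q\le2v+D$. Integration by parts yields
$$\Big|\int_Ju(I_n-f)\Big|=a\Big|u(\beta)W(\beta)-\int_Ju'W\Big|\le l\delta(q+D)\le2l\delta(v+D).$$
Here $2\delta D\le D^2/2+2\delta^2$. Also $2\delta v\le\psi(v)/2+4\delta^2$, as one sees by treating $v\le1$ and $v>1$ separately. Thus $\Psi_J\ge\frac12\int_J\psi(uf)-6l\delta^2$. Since $\log^2(1+t)\le\psi(t)$,
$$\int_J\log^2(1+uf)\le2\Psi_J+12l\delta^2 .$$
When $\delta>1/8$ we use (5.4) instead. In both cases the first part of (5.3) holds with
$$Z_J=Cl\{\min(1,\delta^2)+\log_+^2(1/2\theta)\}.$$
The second part follows from (5.6) and (5.7), and the proof is finished.

## 6. Proof of Theorem 2.7.

The upper bound follows from Theorem 2.6 as soon as $nV^2L\ge1$. The lower bound is the usual argument of Assouad (see Tsybakov, 2009).

Let $\Gamma(f)$ be the covariance matrix of $x$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. The eigenvalues of $\Gamma(f)$ lie between $2\pi\inf f$ and $2\pi\sup f$, and
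$$\|\Gamma(f)-\Gamma(\tilde f)\|^2\le2\pi n\int(f-\tilde f)^2\,d\lambda. \tag{6.1}$$

Put $\gamma=2\pi/V$, $K=\lfloor(nV^2L/8\pi)^{1/3}\rfloor$ and $\beta^2=K/(4n)$. For large $n$ we have $K\ge1$ and $\beta\le1$. Divide $[0,\pi]$ into equal intervals $J_1,\dots,J_K$, and let $\phi_j$ be the symmetric tent function of height 1 on $J_j$. For $\omega\in\{0,1\}^K$ set
$$1/f_\omega(\lambda)=\gamma\Big(1+\beta\sum_j\omega_j\phi_j(|\lambda|)\Big).$$
The two integrals in (1.3) are at most $V$ and $8\gamma^2\beta^2K^2/\pi\le L$. Thus $f_\omega\in\mathcal F(V,L)$.

Let $\omega,\omega'$ differ only at $j$, with covariance matrices $\Gamma,\Gamma'$. By (6.1) the symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\}\le2n\beta^2/K=\tfrac12 .$$
The total variation distance is therefore at most $1/2$. For any estimate, the two risks restricted to $J_j$ have sum at least $\frac14\int_{J_j}\log^2(f_\omega/f_{\omega'})\ge c\beta^2/K$. Averaging over $\omega$ and summing over $j$ gives the lower bound $c\beta^2\ge c(V^2L/n^2)^{1/3}$.

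## 7. Proof of Proposition 2.8.

Suppose that $g$ takes the same value $\gamma\ge0$ at both ends of an interval $J$ of length $l$. Put $m=\int_Jf$. We claim that for every $a>0$,
$$(m+2a)^2\Big(\int_J(g')^2+\frac{8\gamma}a\Big)\ge4\pi^2l. \tag{7.1}$$
Let $k=\pi/(m+2a)$, and let $\vartheta$ increase along $J$ from $ka$ to $\pi-ka$ with $\vartheta'=kf$. Since $g\vartheta'=k$ almost everywhere,
$$(g')^2\ge4kg'\cot\vartheta-4k^2\cot^2\vartheta=4k(g\cot\vartheta)'+4k^2 .$$
Integrating, we get $\int_J(g')^2\ge4k^2l-8k\gamma\cot ka\ge4k^2l-8\gamma/a$, which is (7.1).

For $\gamma=0$ and $a\to0$ the inequality is sharp. The extremal function on $[0,l]$ is the cycloid
$$\lambda=\frac l\pi(\vartheta-\sin\vartheta\cos\vartheta),\qquad g=\frac{2l}m\sin^2\vartheta,\qquad0\le\vartheta\le\pi. \tag{7.2}$$
It is symmetric about $l/2$, and has $\int_0^l1/g=m$ and $\int_0^l(g')^2=4\pi^2l/m^2$.

(i) If $f$ is unbounded, $g$ has a zero. Applying (7.1) to a full period starting at this zero gives $V^2L\ge(2\pi)^3$. The converse follows from (7.2) with $l=2\pi$ and $m=V$.

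(ii) By scaling we may take $V=1$ and $L\le(2\pi)^3$. Fix $\lambda\in(0,\pi)$ and let $\gamma=g(\lambda)$. The points $\pm\lambda$ cut the circle into arcs of lengths $l_1=2d(\lambda)$ and $l_2=2\pi-l_1\ge l_1$. Take cube roots in (7.1) for the two arcs, add, and use Hölder's inequality:
$$(1+4a)^{2/3}\big((2\pi)^3+16\gamma/a\big)^{1/3}\ge(4\pi^2)^{1/3}(l_1^{1/3}+l_2^{1/3}).$$
The left side is at most $2\pi(1+4a+\gamma/a)$. The right side is at least $2\pi+c\,d(\lambda)^{1/3}$, because $(l_1+l_2)^{1/3}-l_2^{1/3}\le l_1^{1/3}/3$. Minimizing over $a$ gives $\sqrt\gamma\ge c\,d(\lambda)^{1/3}$.

## 8. Proof of Theorem 2.9.

From now on constants may depend on $V$ and $L$, and $n$ is large.

**(i) Upper bounds.** Let $f^*(\lambda)$ be the average of $I_n$ over $[\lambda-h,\lambda+h]$, with nonrandom $h=h(\lambda)\in(0,\pi]$. We show that at regular points
$$E\log^2(f^*/f)\le C\chi(s),\qquad s=(hMN)^2+\frac{MN}n+\frac1{nh}. \tag{8.1}$$
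Put $T=f^*(\lambda)/f(\lambda)$. If $s$ is below a small constant, then $h\le\rho$, and Lemma 2.3 applies to the uniform kernel with $\sigma_1+\sigma_2\le Cs$. We have
$$\log^2T\le C\min\{1,(T-1)^2\}+2\log_+^2(T/48)+2\log_+^2(1/2T).$$
By Lemma 2.3 and Lemma 2.2(i), each term has mean at most $Cs$.

For the remaining values of $s$ put $h_1=h+1/n$. By (3.1), $Ef^*(\lambda)$ is the average of $f(\lambda+t)$ under a probability density that is at most $Ch_1/t^2$ and gives mass at least $c$ to $|t|\le h_1$. Splitting at $|t|=2\rho$ for the upper bound, we get from (2.2)
$$c/(1+h_1MN)\le ET\le C(1+h_1MN).$$
Lemma 2.2(ii) now gives $E\log^2T\le C\log^2(2+s)\le C\chi(s)$. This proves (8.1).

With $h=n^{-3/5}$, (8.1) and Lemma 2.1 bound the risk by $C(h^{2/3}+n^{-2/3}+1/(nh))\le Cn^{-2/5}$.

If $V^2L\le(2\pi)^3$, take instead $h(\lambda)=n^{-1/3}d(\lambda)^{2/3}$. The maximal function of $d^{-2/3}$ is at most $Cd^{-2/3}$, so Proposition 2.8(ii) gives $hN\le Cn^{-1/3}$. The risk is then at most
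$$Cn^{-2/3}\Big(1+\int M^2\,d\lambda+\int d^{-2/3}\,d\lambda\Big)\le Cn^{-2/3}.$$
The matching lower bound in this case is contained in Theorem 2.7.

**(ii) A family of densities.** Let $V^2L>(2\pi)^3$. Choose $0<\xi<V/2$ with $(2\pi)^3/(V-2\xi)^2\le L-2\xi$. Put
$$\lambda_*=\min(1,\xi^3/8\pi^2),\qquad \ell=n^{-2/5},\qquad\gamma=2\ell/\xi .$$
Let $U=[\alpha,\alpha+\ell]$ be any interval of length $\ell$ in $[\lambda_*/2,\lambda_*]$. Define an even periodic function $g_*$ as follows. It is zero on $\pm U$. On $[-\alpha,\alpha]$ it is the cycloid (7.2) with $m=\xi$, and on $[\alpha+\ell,2\pi-\alpha-\ell]$ it is the cycloid with $m=V-2\xi$. Then $\int(g_*')^2\le L-\xi$.

Divide the middle third of $U$ into $K=\lfloor(\xi^3/96\ell)^{1/2}\rfloor$ intervals $J_j$ of length $\delta=\ell/(3K)$, with tent functions $\phi_j$ of height 1. For $\omega\in\{0,1\}^K$ set
$$1/f_\omega(\lambda)=g_*(\lambda)+\gamma\Big(1+\sum_j\omega_j\phi_j(|\lambda|)\Big).$$
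The tents add at most $96\ell K^2/\xi^2\le\xi$ to the second integral in (1.3). The set $U\cup(-U)$ has mass at most $2\ell/\gamma=\xi$, and its complement has mass at most $V-\xi$. Hence $f_\omega\in\mathcal F(V,L)$. Moreover
$$c\le f_\omega\le1/\gamma,\qquad f_\omega\ge1/(2\gamma)\ \text{ on }U,\qquad n\delta\ell\le C. \tag{8.2}$$

Call $\omega,\omega'$ a *$j$-pair* if they differ only at $j$ and $\omega_j=0$. Then $0\le f_\omega-f_{\omega'}\le1/\gamma$, and the difference vanishes off $\pm J_j$. On the middle half $J_j^0$ of $J_j$,
$$f_\omega=1/\gamma,\qquad f_{\omega'}\le2/(3\gamma). \tag{8.3}$$
The intervals $J_j^0$ have total length $\ell/6$.

**(iii) The lower bound.** Let $f^*$ be quadratic, with maximal bounded risk $R^*$. The constant density $V/2\pi$ belongs to the class. Under it, $Y=f^*(\lambda)/f-1$ is a Gaussian polynomial of degree at most two, with variance $8\pi^2\|A(\lambda)\|^2$. By hypercontractivity $EY^4\le81(EY^2)^2$, so the Paley–Zygmund inequality gives $E\min(1,Y^2)\ge c\nu(\lambda)$, where $\nu=\min(1,\|A\|^2)$. Hence
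$$\int\nu\,d\lambda\le CR^*. \tag{8.4}$$

Suppose that $R^*\le c_1\ell$, where $c_1$ is small. The constants below do not depend on $c_1$. The interval $[\lambda_*/2,\lambda_*]$ contains at least $c/\ell$ disjoint candidates for $U$. By (8.4) we can choose one with $\int_U\nu\le Cc_1\ell^2$. By Markov's inequality there is a set $G\subset\bigcup J_j^0$ with
$$|G|\ge\ell/12,\qquad\nu\le Cc_1\ell\ \text{ on }G. \tag{8.5}$$

Let $\lambda\in G\cap J_j^0$, so that $\|A(\lambda)\|^2\le Cc_1\ell$, and let $\omega,\omega'$ be a $j$-pair. By (6.1) and (8.2),
$$|E_\omega f^*(\lambda)-E_{\omega'}f^*(\lambda)|\le\|A(\lambda)\|(4\pi n\delta)^{1/2}/\gamma\le C\sqrt{c_1}/\gamma .$$
Choose $c_1$ so that this is at most $1/(12\gamma)$. By (8.3) the bias is then at least $1/(8\gamma)$ in absolute value under one of the two densities. Under either of them the variance is at most $2\|A(\lambda)\|^2(2\pi/\gamma)^2\le Cc_1\ell/\gamma^2$.

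Since $\ell\to0$, Chebyshev's inequality shows that under one of the two densities $|f^*(\lambda)/f(\lambda)-1|\ge1/16$ with probability at least $1/2$. Averaging over $\omega$ and integrating over $G$, we obtain $R^*\ge c\ell$. So in all cases $R^*\ge\min(c_1,c)\,n^{-2/5}$.

## 9. Proof of Theorem 2.10.

We use the family of Section 8, and let $R^*$ now denote the maximum of $R$. Under white noise the variables $\log I_n(\lambda_k)$ in (2.4) are independent, with variances at least $\pi^2/6$. Thus (8.4) holds with $\nu=\sum w_k^2$. Assuming $R^*\le c_1\ell$, choose $U$ and $G$ as in (8.5).

For a $j$-pair put
$$\Delta_k=(E_\omega-E_{\omega'})\log I_n(\lambda_k),\qquad e_k=(E_\omega-E_{\omega'})I_n(\lambda_k)\ge0 .$$
We claim that
$$\sum_{0\le k\le n/2}\Delta_k^2\le Cn\delta. \tag{9.1}$$

The variable $I_n(\lambda_k)$ is the squared length of a centered Gaussian vector in the plane. If its covariance matrix has eigenvalues $s_1\ge s_2$, polar coordinates give
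$$E\log I_n(\lambda_k)=2\log(\sqrt{s_1}+\sqrt{s_2})+\text{const}.$$
Since $f_\omega\ge f_{\omega'}$, the eigenvalues satisfy $s_i\ge s_i'$. From $\sqrt{s_i}-\sqrt{s_i'}\le\sqrt{s_i-s_i'}$ we conclude that
$$\Delta_k^2\le8e_k/E_{\omega'}I_n(\lambda_k).$$

For $\lambda_k\in U$ the denominator is at least $c/\gamma$, by (3.1), (8.2) and $n\ell\ge1$. Parseval's identity gives
$$\sum_{k=0}^{n-1}e_k=\frac n{2\pi}\int(f_\omega-f_{\omega'})\,d\lambda\le n\delta/\gamma .$$
These frequencies therefore contribute at most $Cn\delta$.

For $\lambda_k\in[0,\pi]\setminus U$ the denominator is at least $c$. The distance $d_k$ from $\lambda_k$ to $J_j$ is at least $\ell/3$, and (3.1) gives $e_k\le C\delta/(\gamma nd_k^2)$. Since $\sum d_k^{-2}\le Cn/\ell$, these frequencies contribute at most $C\delta/\ell^2\le Cn\delta$. This proves (9.1).

For $\lambda\in G\cap J_j^0$, Schwarz's inequality with (8.2), (8.5) and (9.1) now gives
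$$|(E_\omega-E_{\omega'})\log f^*(\lambda)|^2\le Cc_1\ell n\delta\le Cc_1 .$$
On the other hand $\log(f_\omega/f_{\omega'})\ge\log(3/2)$ at $\lambda$, by (8.3). For small $c_1$, the bias of $\log f^*(\lambda)$ is thus at least $1/10$ in absolute value under one of the two densities. Averaging over $\omega$ and integrating over $G$ gives $R^*\ge c\ell$, and the theorem follows as before.
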